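# Marshall inequalities of every order for regression with arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Least Squares regression under a convexity constraint of order $k$, with an arbitrary fixed design on the line and sub-Gaussian errors. We prove that the estimation error, tested against a polynomial of degree less than $k$ on any interval, is sub-Gaussian on the scale of the noise, up to a factor depending only on $k$. For Gaussian errors this gives Marshall inequalities in expectation for the cumulative sum diagram and its first $k-1$ integrals. Their pathwise versions fail already for $k=2$. The bound extends to misspecified models and to trend filtering, if the error is measured from the noiseless fit. When the constraint is correct, every fitted value also attains the two-point lower bound of the Gaussian model, up to a factor depending only on $k$.

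**Key words and phrases:** Convex regression, Kiefer–Wolfowitz theorem, local minimaxity, Marshall's lemma, total positivity, trend filtering.

## 1 Introduction and main results

### 1.1 Marshall's lemma and its convex versions

Marshall (1970) showed that passing from the empirical distribution function to its least concave majorant cannot increase the uniform distance to a concave function. Kiefer and Wolfowitz (1976) built their comparison of the two estimators on this fact. For the Least Squares estimator (LSE) of a convex density, Dümbgen, Rufibach and Wellner (2007) obtained the inequality with a factor 2. Balabdaoui and Wellner (2007) used it to derive a Kiefer–Wolfowitz theorem.

Balabdaoui and Rufibach (2008) stated a second inequality, for the integral $\widehat H_n$ of the estimated distribution function. They pointed to two problems beyond the reach of their argument. One is convexity of order $k>2$. The other is the classical regression estimator, whose criterion is a sum over the design points rather than a Lebesgue integral. We treat both together.

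We do not use their inequality. The knot-interval bound behind it, their Proposition 2.4, fails for $H(t)=\widehat H_n(t)-(t-a)(b-t)$.

### 1.2 The classical regression estimator

Let $n>k\ge1$, let $x_1<\dots<x_n$ be any design, and let $w_1,\dots,w_n>0$ be any weights. Write $\langle u,v\rangle=\sum_iw_iu_iv_i$, with norm $|\cdot|$. We observe $Y=\theta+\varepsilon$, where $\theta\in\mathbb R^n$ is fixed and

$$
\mathbb E\exp\langle u,\varepsilon\rangle\le\exp(\sigma^2|u|^2/2)\qquad\text{for all }u\in\mathbb R^n. \tag{1.1}
$$

The errors may be dependent. By the *Gaussian model* we mean independent errors $\varepsilon_i\sim N(0,\sigma^2/w_i)$.

Let $(D\vartheta)_j=[x_j,\dots,x_{j+k}]\vartheta$, $1\le j\le n-k$, be the $k$-th divided differences, and put $\mathcal K=\{\vartheta:D\vartheta\ge0\}$. We denote by $T$ either of the maps

$$
T(y)=\operatorname*{argmin}_{\vartheta\in\mathcal K}|y-\vartheta|^2, \tag{1.2}
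$$

$$
T(y)=\operatorname*{argmin}_{\vartheta\in\mathbb R^n}\Big\{\tfrac12|y-\vartheta|^2+\sum_j\lambda_j|(D\vartheta)_j|\Big\}, \tag{1.3}
$$

where the $\lambda_j>0$ are deterministic. The first map gives the LSE $\widehat\theta=T(Y)$, which is isotonic regression for $k=1$ and classical convex regression for $k=2$. The second includes trend filtering (Tibshirani (2014)).

For unit weights, put

$$
H_j(\vartheta)(t)=\frac1n\sum_{i:\,x_i\le t}\vartheta_i\frac{(t-x_i)^{j-1}}{(j-1)!},\qquad 1\le j\le k,
$$

and let $\|\cdot\|_\infty$ be the supremum norm on $[x_1,x_n]$. Thus $H_1(Y)$ is the cumulative sum diagram and $H_2(Y)$ is its integral.

No pathwise Marshall inequality holds uniformly over designs. Take $k=2$, $\theta=0$, the design $-m,\dots,-1,0,1,\dots,m,m^{3/2}$, and $Y=(0,\dots,0,-1)$. These data are concave, so $\widehat\theta$ is the Least Squares line. Its slope is asymptotic to $-\frac35m^{-3/2}$ and its intercept is $O(1/m)$. Hence $\|H_1(\widehat\theta)\|_\infty/\|H_1(Y)\|_\infty$ is of order $\sqrt n$. Moreover, $\|H_2(Y)\|_\infty=0<\|H_2(\widehat\theta)\|_\infty$. A result valid for every design must therefore use the randomness of the errors.

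### 1.3 The main results

Call $v\in\mathbb R^n$ a *piece* if $v_i=q(x_i)1\{i_1\le i\le i_2\}$ for some polynomial $q$ of degree less than $k$. Throughout, $K,K_1,K_2,\dots$ depend **only on $k$**, and $K$ may change from line to line.

**Theorem 1.1.** *Assume (1.1), and let $T$ be given by (1.2) or (1.3). For every $\theta\in\mathbb R^n$, every piece $v$ and every $t>0$,*

$$
\mathbb P\big(|\langle v,T(Y)-T(\theta)\rangle|>t\sigma|v|\big)\le2e^{-t^2/K}.
$$

For the LSE with $\theta\in\mathcal K$ we have $T(\theta)=\theta$, so the theorem compares $\widehat\theta$ with the unconstrained estimator $Y$. For local functionals we can compare it with every estimator. Define

$$
\omega(v,\theta)=\max\{|\langle v,\theta'-\theta\rangle|:\ \theta'\in\mathcal K,\ |\theta'-\theta|\le\sigma\}.
$$

**Theorem 1.2.** *Assume (1.1) and $\theta\in\mathcal K$. If $v$ is supported on at most $k+1$ consecutive indices, then for every $t>0$,*

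$$
\mathbb P\big(|\langle v,\widehat\theta-\theta\rangle|>t\,\omega(v,\theta)\big)\le2e^{-t^2/K}.
$$

This covers all fitted values and all consecutive divided differences of order at most $k$, including those at the boundary.

The modulus $\omega$ is the benchmark of Donoho and Liu (1991) and Cai and Low (2015). If $\theta'$ attains the maximum, the Gaussian laws with means $\theta$ and $\theta'$ are within $1/2$ in total variation. Under one of them, any estimator of the functional therefore errs by at least $\omega/2$ with probability at least $1/4$.

*Proof of Theorems 1.1 and 1.2.* We may take $\sigma=1$ and $v\ne0$. For every $L\ge L_0(k)$, Proposition 2.7 gives a deterministic symmetric matrix $S$ and a number $\tau\ge|Sv|$ such that

$$
\mathbb P\big(|\langle v,T(Y)-T(\theta)-S\varepsilon\rangle|>K\tau\sqrt L\big)\le9e^{-L}.
$$

Here $\tau=|v|$ for Theorem 1.1, and $\tau\le K\omega(v,\theta)$ for Theorem 1.2. By (1.1), $|\langle Sv,\varepsilon\rangle|\le\tau\sqrt{2L}$ with probability at least $1-2e^{-L}$. Both theorems follow after enlarging $K$. $\square$

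**Corollary 1.3 (Marshall inequalities).** *In the Gaussian model, every bounded family $\mathcal F$ of pieces satisfies*

$$
\mathbb E\sup_{v\in\mathcal F}|\langle v,T(Y)-T(\theta)\rangle|\le K\,\mathbb E\sup_{v\in\mathcal F}|\langle v,Y-\theta\rangle|.
$$

*In particular, for unit weights, $\theta\in\mathcal K$ and $1\le j\le k$,*

$$
\mathbb E\|H_j(\widehat\theta)-H_j(\theta)\|_\infty\le K\,\mathbb E\|H_j(Y)-H_j(\theta)\|_\infty .
$$

*Proof.* Adjoin $0$ to $\mathcal F$. A difference of two pieces is a sum of at most three pieces with disjoint supports. By Theorem 1.1, the process $X_v=\langle v,T(Y)-T(\theta)\rangle$ satisfies $X_0=0$ and

$$
\mathbb P(|X_v-X_{v'}|>t\sigma|v-v'|)\le2e^{-t^2/K}.
$$

Talagrand's comparison theorem (Talagrand (2014), Section 2.4) bounds $\mathbb E\sup|X_v|$ for such a process by a universal multiple of $\sqrt K\,\mathbb E\sup|\langle v,\varepsilon\rangle|$, with $\varepsilon$ Gaussian. $\square$

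Table 1 compares these results with the monotone case.

*Table 1: Marshall inequalities for an arbitrary design.*

| Monotone | Convex of order $k$ |
|---|---|
| Pathwise, with factor 1 | In the Gaussian mean, with factor $K$ |
| Cumulative sums | All of $H_1,\dots,H_k$ |
| Maximum principle for the majorant | Maximum principle for an energy flux |
| Pointwise bounds from the min–max formula | Theorem 1.2 |

**Kiefer–Wolfowitz theorems.** The following consequence needs no lower bound on individual spacings. For $k=2$ it gives the exponents $3/5$ and $4/5$ discussed by Balabdaoui and Rufibach (2008), now for the classical estimator.

**Corollary 1.4.** *Assume (1.1) with unit weights and fixed $\sigma$. Let $\theta_i=r(x_i)$, where $r\in C^k[0,1]$ and $r^{(k)}>0$, and put $h=(\log n/n)^{1/(2k+1)}$. Suppose that the design lies in $[0,1]$ and that, for a fixed $C$, every subinterval of length $h$ contains between $nh/C$ and $Cnh$ design points. Then, with probability at least $1-n^{-2}$ for large $n$,*

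$$
\|H_j(\widehat\theta)-H_j(Y)\|_\infty=O(h^{k+j}),\qquad1\le j\le k.
$$

*Proof.* Apply Theorem 1.1 and (1.1) to an orthonormal basis of the pieces on each interval. With the stated probability, all pieces satisfy

$$
|\langle v,\widehat\theta-\theta\rangle|+|\langle v,\varepsilon\rangle|=O(|v|\sqrt{\log n}). \tag{1.4}
$$

In particular, the averages of $\widehat\theta-\theta$ over intervals of length $h$ are $O(h^k)$.

Call $x_l$ a knot if $(D\widehat\theta)_l>0$. On a knot-free interval of length $Mh$, the fit agrees with a polynomial $q$ of degree less than $k$. Then $q-r=O(h^k)$ somewhere in each subinterval of length $h$. A divided difference at $k+1$ well-separated such points gives $\min r^{(k)}=O(M^{-k})$. Thus all knot gaps are $O(h)$.

The residual $Y-\widehat\theta$ is orthogonal to polynomials of degree less than $k$. For each knot $x_l$ it is also orthogonal to

$$
b_l(x)=1\{x>x_l\}\prod_{m=1}^{k-1}(x-x_{l+m}),
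$$

because $Db_l$ is supported at $l$.

Given $t$, take a subinterval containing $t$ of length $Mh$, with $M$ a large constant. Choose $k$ knots in it, within $O(h)$ of equally spaced interior points. After rescaling, the corresponding polynomials are within $O(1/M)$ of the basis $(x-m/(k+1))^{k-1}$, $1\le m\le k$. Subtracting a combination of these $b_l$ from $(x-t)^{j-1}1\{x>t\}$ therefore leaves at most $k+1$ pieces, supported in the subinterval and of size $O(h^{j-1})$. By (1.4), their inner products with the residual are $O(h^{j-1}\sqrt{nh\log n})=O(nh^{k+j})$. $\square$

**Connections to earlier work.** For $k=1$ the design plays no role, and much is known pathwise; see Yang and Barber (2019). For $k=2$, Chen and Wellner (2016) and Ghosal and Sen (2017) obtain pointwise rates under regular designs and specified local behavior. Cai and Low (2015) attain the local modulus in white noise with a different estimator. The design-free bounds of Bellec (2018) concern global squared error.

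For $k\ge3$, the interpolation bounds on which the local theory was to rest were disproved by Balabdaoui, Foucart and Wellner (2013). Shadrin's (2001) bound on spline projections allows arbitrary knots, but concerns Lebesgue measure. Lebair and Shen (2015) apply it to constrained B-spline estimators under spacing conditions. We know of no earlier form of Theorems 1.1 and 1.2 covering all orders and all designs.

**Sources of the method.** Exponential decay for inverses of band matrices goes back to Demko (1977), whose bound requires control of the condition number. We instead measure distance by counting eigenvalues, in the spirit of the formula of Thouless (1972) for tridiagonal matrices. We then compare the estimator with a point on a weighted central path. Choosing barrier weights self-consistently is an idea familiar from Lee and Sidford (2014). Proposition 2.4 uses a Rademacher–Menshov decomposition, and Proposition 2.6 is an energy argument of Saint-Venant type.

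## 2 Intermediate results and proofs

### 2.1 The results

Rescale the coordinates so that the inner product is Euclidean and $\sigma=1$. This multiplies the columns of $D$ and the $\lambda_j$ by positive numbers. Append $k$ zero rows to make $D$ square. The design points will not appear again.

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use the following standard facts (Pinkus (2010)).

- Nonnegative bidiagonal matrices are TN, as are products and submatrices of TN matrices.
- A square TN matrix has real nonnegative eigenvalues, and is a limit of nonsingular TN matrices.
- The inverse of a nonsingular TN matrix becomes TN when its $(i,j)$ entry is multiplied by $(-1)^{i+j}$.

**Definition 2.1.** *An $n\times n$ matrix $A$ is admissible if $A_{ji}=0$ unless $j\le i\le j+k$, and $((-1)^{i+j+k}A_{ji})$ is TN.*

The recursion for divided differences factors $D$ into bidiagonal matrices and shows that $D$ is admissible. Multiplication on either side by a nonnegative diagonal matrix preserves admissibility.

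For a positive semidefinite matrix $G$ with eigenvalues $g_l$, put

$$
N(G)=\sum_l\phi(g_l),\qquad\phi(g)=\min(g,1/g)^{3/4},\quad\phi(0)=0.
$$

**Proposition 2.1.** *There are absolute constants $C,\gamma>0$ with the following property. If $G$ is a symmetric TN matrix of size $m\ge2$ and $R=(I+G)^{-1}$, then*

$$
|R_{1m}|\le C\sqrt{R_{11}R_{mm}}\;e^{-2\gamma N(G)}.
$$

For admissible $A$, write

$$
G=AA^{\top},\quad R=(I+G)^{-1},\quad S=(I+A^{\top}A)^{-1},\quad\Psi=RA=AS,
$$

and $|f|_R^2=\langle f,Rf\rangle$. Then $A^\top\Psi=I-S$, $\Psi\Psi^\top=R-R^2$ and $\Psi^\top\Psi=S-S^2$. Let $G_J$ be the principal submatrix on $J$. Give index $t$ the position

$$
s_t=\max_{t'\le t}N(G_{[1,t']}),\qquad s_0=0.
$$

These positions lie in $[0,n]$ and depend continuously on $A$.

By eigenvalue interlacing, $N$ changes by at most $2r$ under a perturbation of rank $r$, and by at most 2 when an index is deleted. Removing the entries of $G$ across one cut is a perturbation of rank at most $2k$. Hence $N$ is additive over adjacent intervals up to $4k$, and $0\le s_t-N(G_{[1,t]})\le4k$. It follows that

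$$
0\le s_t-s_{t-1}\le2,\qquad|N(G_{(t,t']})-(s_{t'}-s_t)|\le8k. \tag{2.1}
$$

**Proposition 2.2.** *Let $A$ be admissible and $t\le t'$. If $f$ is supported in $[1,t]$ and $g$ in $(t',n]$, then*

$$
|\langle f,Rg\rangle|\le Ke^{-2\gamma(s_{t'}-s_t)}|f|_R|g|_R.
$$

In $\mathbb R^n\times\mathbb R^n$, let $P$ be the orthogonal projection onto $\{(a,Aa):a\in\mathbb R^n\}$, and let $Q=I-P$. Then

$$
P(0,\xi)=(\Psi^\top\xi,(I-R)\xi),\qquad Q(0,\xi)=(-\Psi^\top\xi,R\xi). \tag{2.2}
$$

For real $x$, let $t(x)=\#\{j\ge1:s_j\le x\}$. Let $\Pi_x$ retain the first $t(x)$ coordinates in both factors. If $0<t(x)<n$, let $E_x$ be the orthogonal projection onto

$$
\{Q(0,f):f\text{ is supported in }(t(x)-k,t(x)]\}.
$$

Otherwise put $E_x=0$. Define $\mu_j(x)=|E_x(0,\mathbf e_j)|$, where $\mathbf e_j$ is the $j$-th unit vector.

Fix $v\ne0$ supported in $[i_1,i_2]$. The two theorems correspond to two cases.

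- **Case I.** The vector $v$ is a piece on $[i_1,i_2]$. Put $\tau=|v|$ and $d(x)=\min(|x-s_{i_1}|,|x-s_{i_2}|)$.
- **Case II.** We have $i_2-i_1\le k$, the map $T$ is (1.2), and $\theta\in\mathcal K$. Put $\tau=\langle v,Sv\rangle^{1/2}$ and $d(x)=|x-s_{i_1}|$.

In both cases $|Sv|\le\tau$.

**Proposition 2.3.** *For every admissible $A$ and real $x$,*

$$
Q\Pi_xP=E_x\Pi_x(I-E_x), \tag{2.3}
$$

$$
\sum_j\mu_j(x)^2e^{3\gamma|s_j-x|}\le K,\qquad\sum_j(\Psi v)_j^2e^{3\gamma d(s_j)}\le K\tau^2. \tag{2.4}
$$

**Proposition 2.4.** *Let $A$ be admissible, and let $J_a=\{j:a\le s_j<a+1\}$ be nonempty. There are deterministic $\nu_j>0$, $j\in J_a$, such that*

$$
\sum_{j\in J_a}\nu_j\le K,\qquad\mathbb E\exp\Big(\max_{j\in J_a}(\Psi\varepsilon)_j^2/\nu_j\Big)\le2.
$$

We now choose $A$. For $j\le n-k$, let $B_j=(-\infty,0]$ in problem (1.2) and $B_j=[-\lambda_j,\lambda_j]$ in problem (1.3). For the zero rows, let $B_j=[-1,1]$. The Kuhn–Tucker conditions give

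$$
T(y)=y-D^\top u,\qquad u\in\textstyle\prod_jB_j. \tag{2.5}
$$

Here $(DT(y))_j>0$ only if $u_j$ is the upper endpoint of $B_j$, and $(DT(y))_j<0$ only if it is the lower endpoint.

For $c\in(0,\infty)^n$, let $\bar u$ minimize

$$
\tfrac12|\theta-D^\top u|^2-\sum_jc_j\sum_{a\in\partial B_j}\log|u_j-a|
$$

over the interior of $\prod_jB_j$, where $\partial B_j$ is the set of finite endpoints. The first $n-k$ rows of $D$ are independent, so a minimizer exists. The Hessian is positive definite, so it is unique and continuous in $c$. With $\bar\vartheta=\theta-D^\top\bar u$, we have

$$
(D\bar\vartheta)_j=c_j\sum_{a\in\partial B_j}\frac1{a-\bar u_j}. \tag{2.6}
$$

Let $\delta_j$ be the distance from $\bar u_j$ to $\partial B_j$, and set

$$
\rho_j=\delta_j/\sqrt{c_j},\qquad A(c)=\operatorname{diag}(\rho)D.
$$

**Proposition 2.5.** *For every $L\ge1$ there is a deterministic $c$ such that, with $A=A(c)$ and $\ell(x)=L+d(x)$,*

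$$
c_j\ge\frac1n+\int\ell(x)\mu_j(x)^2e^{2\gamma|x-s_j|}dx+\frac L{\tau^2}(\Psi v)_j^2e^{2\gamma d(s_j)}\quad\text{for all }j, \tag{2.7}
$$

$$
\sum_jc_je^{-\gamma|x-s_j|}\le K_1\ell(x)\quad\text{for all }x, \tag{2.8}
$$

$$
\mathbb E\Big(4\max_j|(\Psi\varepsilon)_j|/\sqrt{c_j}-1\Big)_+\le9e^{-L}. \tag{2.9}
$$

The last two propositions refer to this $c$, and assume $L\ge L_0$ for a sufficiently large $L_0=L_0(k)$.

**Proposition 2.6.** *If $|(\Psi\eta)_j|\le\sqrt{c_j}/2$ for all $j$, then*

$$
T(\theta+\eta)=\bar\vartheta+S\eta+\Psi^\top\xi
$$

*for a vector $\xi$ with the following properties. Writing $\Sigma(x)=\sum_j\mu_j(x)|\xi_j|$, we have for all $x$*

$$
\sum_j\big\{\sqrt{c_j}|\xi_j|+(\Psi^\top\xi)_j^2\big\}e^{-\gamma|x-s_j|}\le K\ell(x),\qquad\int_x^{x+1}\Sigma^2\le K\ell(x). \tag{2.10}
$$

**Proposition 2.7.** *With probability at least $1-9e^{-L}$,*

$$
|\langle v,T(Y)-T(\theta)-S\varepsilon\rangle|\le K\tau\sqrt L.
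$$

*In Case II we also have $\tau\le K\omega(v,\theta)$.*

### 2.2 Proofs

*Proof of Proposition 2.1.* Let $G'$ be $G$ without its first row and last column. Let $U$ have ones on the superdiagonal and zeros elsewhere. By Cramer's rule,

$$
f(z):=\big((zI+G)^{-1}\big)_{1m}=\pm\frac{\det(G'+zU)}{\prod_l(z+g_l)}.
$$

If $G'$ is nonsingular, let $H$ be its inverse with the checkerboard signs removed. The numerator equals $\det G'\det(I-zHU)$. Since $HU$ is TN, its zeros are real and positive. By approximation, the numerator in general either vanishes identically or has all its zeros in $[0,\infty)$. In the first case there is nothing to prove.

Put $\kappa(s)=3/(4\pi\cosh(3s/4))$, a symmetric probability density. Poisson's formula for the strip $|\operatorname{Im}\zeta|<2\pi/3$, applied to $\log|e^\zeta+g|$, gives

$$
\log(1+g)=\int\log|e^{s+2\pi i/3}+g|\,\kappa(s)\,ds,\qquad g\ge0.
$$

Let $z_s=e^{s+5\pi i/6}$. For $a\ge0$ we have $|z_s-a|\ge|e^{s+2\pi i/3}+a|$. Hence

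$$
\int\log|z_s-a|\,\kappa(s)\,ds\ge\log|1-a|.
$$

For $g>0$,

$$
\frac{|z_s+g|^2}{|e^{s+2\pi i/3}+g|^2}=\frac{2\cosh(s-\log g)-\sqrt3}{2\cosh(s-\log g)-1}.
$$

This ratio is at most 1 everywhere, and at most $2/3$ when $|s-\log g|\le1$. The latter interval has $\kappa$-mass at least a constant times $\phi(g)$. Thus, for an absolute $\gamma>0$ and all $g\ge0$,

$$
\int\log|z_s+g|\,\kappa(s)\,ds\le\log(1+g)-2\gamma\phi(g).
$$

Summing over the factors of $f$ yields

$$
\log|f(1)|+2\gamma N(G)\le\int\log|f(z_s)|\,\kappa(s)\,ds.
$$

Finally, $|z_s+g|\ge\cos(5\pi/12)e^{-|s|}(1+g)$. The spectral theorem and Cauchy–Schwarz give $|f(z_s)|\le4e^{|s|}\sqrt{R_{11}R_{mm}}$. Since $\int|s|\kappa(s)ds<\infty$, the claim follows. $\square$

*Proof of Proposition 2.2.* By (2.1) and Cauchy–Schwarz, we may assume $t'-t>2k$. After changing the signs of alternate coordinates, $G$ is TN.

Let $W\sim N(0,R)$. For $i\le t$ and $j>t'$, let $r_{ij}$ be the correlation of $W_i$ and $W_j$ given the coordinates in $(i,t]\cup(t',j)$. Let $\varrho_1\ge\varrho_2\ge\dots$ be the canonical correlations between $W_{[1,t]}$ and $W_{(t',n]}$. The chain rule for Gaussian mutual information reads

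$$
\prod_l(1-\varrho_l^2)=\prod_{i,j}(1-r_{ij}^2).
$$

Therefore $\varrho_1^2\le\sum_{i,j}r_{ij}^2$.

The precision matrix $I+G$ vanishes more than $k$ places from the diagonal. Conditioning on $k$ consecutive coordinates thus makes the two sides independent, so at most $k^2$ of the $r_{ij}$ are nonzero.

Fix one such pair. The conditional precision matrix of $(W_i,W_{t+1},\dots,W_{t'},W_j)$ is obtained by deleting the conditioned indices and then eliminating the indices outside $[i,j]$, one at a time from the ends. Each step preserves the form "identity plus a symmetric TN matrix". This is clear for deletion. For elimination, adding 1 to the first or last diagonal entry preserves total nonnegativity. The minors of the Schur complement at that entry are then nonnegative minors divided by the positive pivot.

Write the resulting precision matrix as $I+G^*$. The matrices $G^*$ and $G$ agree on $(t+k,t'-k]$, whose indices do not interact with the eliminated ones. Interlacing and (2.1) give $N(G^*)\ge s_{t'}-s_t-K$. By Proposition 2.1, $|r_{ij}|\le Ke^{-2\gamma(s_{t'}-s_t)}$. The same bound follows for $\varrho_1$, which is the assertion. $\square$

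*Proof of Proposition 2.3.* Let $t=t(x)$. If $t\in\{0,n\}$, both sides of (2.3) vanish. Otherwise $Q-E_x$ projects onto

$$
\{(-A^\top b,b):b_j=0\text{ for }t-k<j\le t\}.
$$

The band structure makes this space invariant under $\Pi_x$, so $Q-E_x$ commutes with $\Pi_x$. Since $(Q-E_x)P=0$ and $E_x(Q-E_x)=0$, we get

$$
Q\Pi_xP=E_x\Pi_xP=E_x\Pi_x(I-E_x).
$$

Next, suppose that $f$ is supported on indices whose positions are within $K$ of $x$. Apply Proposition 2.2 with the other vector equal to a left or right tail of $Rf$. Since $|g|_R\le|g|$, this gives

$$
\sum_{j:\,|s_j-x|\ge r}(Rf)_j^2\le Ke^{-4\gamma r}|f|_R^2,\qquad r\ge0.
$$

Consequently,

$$
\sum_j(Rf)_j^2e^{3\gamma|s_j-x|}\le K|f|_R^2. \tag{2.11}
$$

Choose an orthonormal basis $Q(0,f^a)$ of the range of $E_x$. It has at most $k$ elements, with $|f^a|_R=1$ and $\mu_j(x)^2=\sum_a(Rf^a)_j^2$. Thus (2.11) proves the first part of (2.4).

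In Case I, the vector $f=Av$ is supported in $[i_1-k,i_1)\cup(i_2-k,i_2]$. It satisfies $Rf=\Psi v$ and $|f|_R\le|v|$. If $s_{i_2}-s_{i_1}$ exceeds a sufficiently large $K$, Proposition 2.2 shows that its two parts satisfy

$$
|f_1|_R^2+|f_2|_R^2\le2|f|_R^2,
$$

and we apply (2.11) to each part. Otherwise we apply it to $f$ directly.

In Case II, let $A^*$ be $A$ with the columns in $[i_1,i_2]$ replaced by zeros. It is admissible, and its positions satisfy $|s_j^*-s_j|\le2(k+1)$. The vector $f=(I+G^*)\Psi v$ is supported in $[i_1-k,i_2]$. Since $A^\top\Psi v=-Sv$ outside $[i_1,i_2]$,

$$
|f|_{R^*}^2=|\Psi v|^2+|A^{*\top}\Psi v|^2\le|\Psi v|^2+|Sv|^2=\tau^2.
$$

Now use (2.11) for $A^*$. $\square$

*Proof of Proposition 2.4.* Write $J=J_a$. Let $M$ be $\Psi$ with the rows outside $J$ replaced by zeros. In this proof $\|\cdot\|_p$ denotes the Schatten norm.

Removing the entries of $G$ between $J$ and its complement changes $G$, and hence $R$, by rank at most $4k$. Thus $(R-R^2)_J$ differs from $G_J(I+G_J)^{-2}$ by rank at most $12k$. By interlacing and (2.1),

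$$
\|M\|_{3/2}^{3/2}\le12k+N(G_J)\le K.
$$

The commutators of $R$ and $A$ with the projection onto the first $t$ coordinates have ranks at most $2k$ and $k$, respectively. Hence each off-diagonal block of $M$ across a cut has rank at most $3k$.

For an interval $I$, let $M_I$ be the restriction of $M$ to $I\times I$, extended by zeros. Split $I$ into a left part $I_-$, one index $t$, and a right part $I_+$. Here $t\in I$ is the first index for which $\|M_{I\cap[1,t]}\|_2^2\ge\|M_I\|_2^2/2$. Then $\|M_{I_\pm}\|_2^2\le\|M_I\|_2^2/2$.

Starting from $[1,n]$, this produces a finite binary tree, and

$$
M=\sum_IM^I,\qquad M^I=M_I-M_{I_-}-M_{I_+}.
$$

Each $M^I$ has rank at most $6k+2$.

At depth $m$ there are at most $2^m$ intervals, and they are disjoint. The sum of their $M_I$ has operator norm at most $K2^{-m/2}$. Its Schatten $3/2$-norm is at most $K$, since taking diagonal blocks does not increase that norm. Therefore

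$$
\sum_{I\text{ of depth }m}\|M^I\|_2^2\le K2^{-m/4}. \tag{2.12}
$$

Let $Z_I$ be the length of the projection of $\varepsilon$ onto the row space of $M^I$. Put $Z=\max_IZ_I/\sqrt{1+\operatorname{depth}(I)}$. By (1.1) and a union bound, $\mathbb E\exp(Z^2/K)\le2$.

Let $\beta_{jm}$ be the norm of row $j$ of $\sum_{I\text{ of depth }m}M^I$. Then

$$
|(M\varepsilon)_j|\le Z\beta_j,\qquad\beta_j=\sum_m\sqrt{m+1}\,\beta_{jm}.
$$

Minkowski's inequality and (2.12) give $\sum_j\beta_j^2\le K$. Take $\nu_j=K\beta_j^2+1/n$. $\square$

*Proof of Proposition 2.5.* For any admissible $A$, let $\mathcal C(A)$ be the set of vectors $c$ satisfying (2.7)–(2.9). This set is convex, because $c_j^{-1/2}$ is a convex function of $c_j$.

We first show that it is nonempty if $K_1$ is large enough. Let $c_j^0$ be the right side of (2.7). For integers $a$ and $j\in J_a$, set

$$
c_j=c_j^0+16\ell(a)\nu_j.
$$

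We have $\ell(x')\le\ell(x)(1+|x-x'|)$. By (2.4), the integral term in $c^0$ contributes at most

$$
K\int\ell(x')e^{-\gamma|x-x'|}dx'\le K\ell(x)
$$

to the sum in (2.8). The other terms in $c^0$ have total mass at most $KL$. The terms involving $\nu_j$ contribute at most $K\sum_a\ell(a)e^{-\gamma|x-a|}\le K\ell(x)$. This proves (2.8).

With $U_a=\max_{j\in J_a}|(\Psi\varepsilon)_j|/\sqrt{\nu_j}$, the left side of (2.9) is at most

$$
\sum_a\mathbb E\big(U_a/\sqrt{\ell(a)}-1\big)_+\le\sum_a\mathbb Ee^{U_a^2-\ell(a)}\le2\sum_ae^{-\ell(a)}\le9e^{-L}.
$$

All the sets $\mathcal C(A)$ lie in the cube $[1/n,K_1(L+n)]^n$, and their defining inequalities are continuous in $(A,c)$. For the integral in (2.7), note that on $[s_t,s_{t+1})$ we have

$$
\mu_j^2=R_{j,C}(R_C)^{-1}R_{C,j},\qquad C=(t-k,t]\cap[1,n].
$$

Thus $c\mapsto\mathcal C(A(c))$ has a closed graph and nonempty convex values in this cube. Kakutani's theorem gives $c\in\mathcal C(A(c))$. $\square$

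*Proof of Proposition 2.6.* Let $\vartheta=T(\theta+\eta)$, with $u$ as in (2.5). Put

$$
z=A(\vartheta-\bar\vartheta),\qquad b_j=(u_j-\bar u_j)/\rho_j,\qquad\xi=z-b.
$$

From $\vartheta-\bar\vartheta=\eta-A^\top b$ we obtain

$$
b=\Psi\eta-R\xi,\qquad z=\Psi\eta+(I-R)\xi,\qquad\vartheta-\bar\vartheta=S\eta+\Psi^\top\xi. \tag{2.13}
$$

*Step 1: an inequality at each index.* Fix $j$, and write $g=(D\vartheta)_j$ and $\bar g=(D\bar\vartheta)_j$. By (2.5), $g(u_j-\bar u_j)\ge\delta_j|g|$. By (2.6), $\delta_j|\bar g|\le c_j$ and

$$
-\bar g(u_j-\bar u_j)=c_j\sum_{a\in\partial B_j}(\alpha_a-1),\qquad\alpha_a=\frac{a-u_j}{a-\bar u_j}\ge0.
$$

For the nearest endpoint,

$$
\alpha_a-1\ge|\alpha_a-1|-2=|u_j-\bar u_j|/\delta_j-2.
$$

The other endpoint, if there is one, contributes at least $-1$. Since $z_jb_j=(g-\bar g)(u_j-\bar u_j)$, these bounds give

$$
z_jb_j\ge\sqrt{c_j}(|z_j|+|b_j|)-4c_j.
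$$

Define

$$
p_j=(\Psi^\top\xi)_j^2+(z-\Psi\eta)_j(b-\Psi\eta)_j+4c_j.
$$

The hypothesis on $\eta$ now yields

$$
p_j\ge(\Psi^\top\xi)_j^2+\tfrac12\sqrt{c_j}|\xi_j|. \tag{2.14}
$$

Our aim is to bound $V(x)=\sum_jp_je^{-\gamma|x-s_j|}$ by $K\ell(x)$.

*Step 2: the flux.* Put $\zeta=(0,\xi)$. By (2.2) and (2.13),

$$
\Phi(x):=\sum_{j:\,s_j\le x}(p_j-4c_j)=-\langle\zeta,Q\Pi_xP\zeta\rangle.
$$

This function has compact support, since $QP=0$. Both $|E_x\zeta|$ and $|E_x\Pi_x\zeta|$ are at most $\Sigma(x)$. By (2.3), $Q\Pi_xP\zeta$ lies in the range of $E_x$, and

$$
|Q\Pi_xP\zeta|\le2\Sigma(x),\qquad|\Phi(x)|\le2\Sigma(x)^2. \tag{2.15}
$$

Minkowski's inequality, (2.7) and (2.14) give

$$
\Big(\int_x^{x+1}\Sigma^2\Big)^{1/2}\le\frac K{\sqrt{\ell(x)}}\sum_j\sqrt{c_j}|\xi_j|e^{-\gamma|x-s_j|}\le\frac{KV(x)}{\sqrt{\ell(x)}}. \tag{2.16}
$$

*Step 3: a maximum principle.* Let $F(x)=\int e^{-\gamma|x-x'|}\Phi(x')dx'$. Then $F$ tends to zero at both ends of the line. By (2.8),

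$$
F'(x)=\sum_j(p_j-4c_j)e^{-\gamma|x-s_j|}\ge V(x)-4K_1\ell(x). \tag{2.17}
$$

Index $j$ contributes a jump of size at most $p_j+4c_j$ to $\Phi$. Integrating these jumps against the exponential kernel shows that, for $x'\in[x,x+1]$,

$$
|F(x)-2\gamma^{-1}\Phi(x')|\le K\{V(x)+\ell(x)\}.
$$

Averaging over $x'$ and using (2.15) and (2.16), we obtain

$$
|F|\le K_2(V^2/\ell+\ell).
$$

Put $K_3=K_2\{(4K_1+1)^2+1\}$ and $L_0=K_3+1$. Wherever $|F|>K_3\ell$, we have $V>(4K_1+1)\ell$, and hence $F'>\ell>K_3$. Recall that $\ell$ is 1-Lipschitz.

If $F-K_3\ell$ were positive at some point, it would keep increasing to the right of that point, contradicting $F(+\infty)=0$. If $F+K_3\ell$ were negative at some point, it would stay negative to the left, contradicting $F(-\infty)=0$. Thus $|F|\le K_3\ell$ everywhere.

Integrating (2.17) now gives

$$
V(x)\le e^\gamma\int_x^{x+1}V\le K\ell(x).
$$

Together with (2.14) and (2.16), this proves (2.10). $\square$

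*Proof of Proposition 2.7.* By (2.9) and Markov's inequality, Proposition 2.6 applies to $\eta=\varepsilon$ with probability at least $1-9e^{-L}$. It always applies to $\eta=0$. For either resulting vector $\xi$, (2.7) and (2.10) give

$$
|\langle\Psi v,\xi\rangle|\le\frac\tau{\sqrt L}\sum_j\sqrt{c_j}|\xi_j|e^{-\gamma d(s_j)}\le K\tau\sqrt L,
$$

because $\ell=L$ at the one or two zeros of $d$. Subtracting the two representations proves the first assertion.

Now consider Case II, and take the vector $\xi$ for $\eta=0$. Since $T(\theta)=\theta$, the vector $\zeta=(0,\xi)$ satisfies

$$
P\zeta=(\theta-\bar\vartheta,A(\theta-\bar\vartheta)).
$$

Also, (2.6) gives $(A\bar\vartheta)_j=\sqrt{c_j}$ for $j\le n-k$. We shall transfer some of this slack to a point close to $\theta$.

Let $\chi(x)=e^{-\beta d(x)}$, where $0<\beta\le\gamma/2$. Let $X$ multiply coordinate $j$ by $\chi_j=\chi(s_j)$ in both factors. Then

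$$
q:=QXP\zeta=-\int\chi'(x)\,Q\Pi_xP\zeta\,dx.
$$

Write $q_j$ for coordinate $j$ of $q$ in the second factor. By (2.15), Cauchy–Schwarz, (2.7) and (2.10),

$$
\begin{aligned}
|q_j|&\le2\beta\int\chi\mu_j\Sigma\\
&\le2\beta\sqrt{c_j}\Big(\int\chi(x)^2e^{-2\gamma|x-s_j|}\frac{\Sigma(x)^2}{\ell(x)}dx\Big)^{1/2}
\le K_4\beta\chi_j\sqrt{c_j}.
\end{aligned}
$$

The last step uses $\chi(x)\le\chi_je^{\gamma|x-s_j|/2}$, so $K_4$ does not depend on $\beta$. Fix $\beta=\min(\gamma/2,1/(2K_4))$.

Write $XP\zeta-q=PXP\zeta=(a,Aa)$, and put $\theta^*=\theta-a$. For $j\le n-k$,

$$
(A\theta^*)_j=(1-\chi_j)(A\theta)_j+\chi_j\sqrt{c_j}+q_j\ge\tfrac12\chi_j\sqrt{c_j}.
$$

Moreover, (2.10) and (2.15) give

$$
|a|\le\Big(\sum_j\chi_j^2(\Psi^\top\xi)_j^2\Big)^{1/2}+2\int|\chi'|\Sigma\le K\sqrt L.
$$

By (2.7), $|(ASv)_j|=|(\Psi v)_j|\le\tau\chi_j\sqrt{c_j/L}$. Therefore both vectors

$$
\theta^\pm=\theta^*\pm\frac{\sqrt L}{2\tau}Sv
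$$

belong to $\mathcal K$, and both lie within $K\sqrt L$ of $\theta$. Shrinking them toward $\theta$ and using the convexity of $\mathcal K$, we conclude that

$$
\tau\sqrt L=\langle v,\theta^+-\theta^-\rangle\le K\sqrt L\,\omega(v,\theta).\qquad\square
$$

## References

- Balabdaoui, F., Foucart, S. and Wellner, J. A. (2013), On the Hermite spline conjecture and its connection to $k$-monotone densities, arXiv:1301.3190.
- Balabdaoui, F. and Rufibach, K. (2008), A second Marshall inequality in convex estimation, *Statist. Probab. Lett.* **78**, 118–126. Numbering follows preprint hal-00363236.
- Balabdaoui, F. and Wellner, J. A. (2007), A Kiefer–Wolfowitz theorem for convex densities, *IMS Lecture Notes Monogr. Ser.* **55**, 1–31.
- Bellec, P. C. (2018), Sharp oracle inequalities for Least Squares estimators in shape restricted regression, *Ann. Statist.* **46**, 745–780.
- Cai, T. T. and Low, M. G. (2015), A framework for estimation of convex functions, *Statist. Sinica* **25**, 423–456.
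- Chen, Y. and Wellner, J. A. (2016), On convex least squares estimation when the truth is linear, *Electron. J. Stat.* **10**, 171–209.
- Demko, S. (1977), Inverses of band matrices and local convergence of spline projections, *SIAM J. Numer. Anal.* **14**, 616–619.
- Donoho, D. L. and Liu, R. C. (1991), Geometrizing rates of convergence, III, *Ann. Statist.* **19**, 668–701.
- Dümbgen, L., Rufibach, K. and Wellner, J. A. (2007), Marshall's lemma for convex density estimation, *IMS Lecture Notes Monogr. Ser.* **55**, 101–107.
- Ghosal, P. and Sen, B. (2017), On univariate convex regression, *Sankhyā A* **79**, 215–253.
- Kiefer, J. and Wolfowitz, J. (1976), Asymptotically minimax estimation of concave and convex distribution functions, *Z. Wahrsch. Verw. Gebiete* **34**, 73–85.
- Lebair, T. M. and Shen, J. (2015), Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation, arXiv:1510.05314.
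- Lee, Y. T. and Sidford, A. (2014), Path finding methods for linear programming, *Proc. 55th FOCS*, 424–433.
- Marshall, A. W. (1970), Discussion on Barlow and van Zwet's paper, in M. L. Puri, ed., *Nonparametric Techniques in Statistical Inference* (Cambridge University Press), 174–176.
- Pinkus, A. (2010), *Totally Positive Matrices* (Cambridge University Press).
- Shadrin, A. (2001), The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence, *Acta Math.* **187**, 59–137.
- Talagrand, M. (2014), *Upper and Lower Bounds for Stochastic Processes* (Springer).
- Thouless, D. J. (1972), A relation between the density of states and range of localization for one dimensional random systems, *J. Phys. C* **5**, 77–81.
- Tibshirani, R. J. (2014), Adaptive piecewise polynomial estimation via trend filtering, *Ann. Statist.* **42**, 285–323.
- Yang, F. and Barber, R. F. (2019), Contraction and uniform convergence of isotonic regression, *Electron. J. Stat.* **13**, 646–677.
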